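# The Horizon Cost of Exact Action Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning problem with action-space $\mathcal A$ can be reduced exactly to one with two actions by spelling out each action bit by bit. The reduction of Majeed and Hutter lengthens the planning horizon by a factor of about $\log_2|\mathcal A|$. In the Markov case it uses $|\mathcal A|-1$ states per observation. We determine how far both costs can be lowered by any reduction that preserves the Bellman backup.

We construct an exact *early-exit* sequentialization, which usually stops before the action is complete. If the rewards and transition probabilities at each observation have affine dimension at most $k$, as in linear MDPs, the horizon grows by at most $8k$, whatever the number of actions. We then prove that early exit attains the best possible discount factor on every neighborly MDP, even against randomized and cyclic reductions. As a consequence, the optimal worst-case horizon factor is $\Theta(\min\{k,\log|\mathcal A|\})$. The number of states cannot be lowered even by one, already for $k=4$. For low-rank MDPs we also obtain an Extreme State Aggregation bound that is independent of $|\mathcal A|$.

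## 1 Introduction

The difficulty of planning in a Markov decision process (MDP) depends on the number of states, the number of actions, and the effective horizon $1/(1-\gamma)$. These quantities can be traded against one another. A standard way to shrink the action-space is to choose one component of the action at a time [4].

Majeed and Hutter [1] made this an exact reduction for all history-based environments. They encode actions by $d=\lceil\log_2|\mathcal A|\rceil$ bits and replace $\gamma$ by $\gamma^{1/d}$. If $|\mathcal A|=2^d$, an MDP on $\mathcal O$ becomes a two-action MDP with $|\mathcal O|(|\mathcal A|-1)$ states. The longer horizon is the only source of the factor $\log^6|\mathcal A|$ in their bound for Extreme State Aggregation (ESA) [3], and of the factor $\log^3|\mathcal A|$ in their later bound [2]. It also makes their treatment of continuous actions deteriorate as the precision grows. We know of no smaller horizon factor in the literature, and of no proof that this one is necessary.

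An example shows why it need not be. Let an action be a success probability $a=0.x_1x_2\dots x_d$, written in binary. Draw an index $G$ with $\Pr[G=i]=2^{-i}$, ask the agent for its first $G$ digits only, and report a success if $x_G=1$. The success probability is exactly $a$, yet at most two digits are requested on average.

We extend this trick to arbitrary MDPs with rewards and discounting (Theorem 4.2). We then show that no exact reduction does better on any *neighborly* MDP (Theorem 5.3), a class that contains almost every MDP with $|\mathcal A|\le|\mathcal O|$. The two theorems give the following worst-case costs for $\gamma\ge1/2$.

| Resource and class of MDPs | Scheme of [1] | Optimum |
|---|---|---|
| Discount factor, all MDPs | $\gamma^{1/d}$ | $\gamma^{1/d}$ |
| Horizon factor, action rank $k$ | about $d$ | $\Theta(\min\{k,d\})$ |
| Horizon factor, 1-Lipschitz actions with $n$ coordinates of $m$ bits | about $nm$ | between $\gamma(n-1)m$ and $(n-1)m+2$ |
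| Decision states per observation, $2^d$ actions, rank $k\ge4$ | $2^d-1$ | $2^d-1$ |

Our tools have precedents. Splitting a common part off a transition kernel is classical [6], and Kalikow [7] used nested splittings to let a process read a random number of past symbols. We apply them to the bits of an action.

The converse rests on the rigidity of triangles under Minkowski decomposition [8]. Valerdi [9], who credits Santos, used this rigidity to show that a polytope with $N$ pairwise adjacent vertices needs depth $\lceil\log_2N\rceil$ when built from Minkowski sums and pairwise convex hulls. See [10] for approximate depth and [11, 12] for size bounds. These results concern acyclic circuits, and depth measures the longest possible run of decisions. Depth does not determine the horizon, because long runs may be rare.

Section 2 fixes notation and Section 3 defines exact reductions. Section 4 gives the construction and Section 5 the converse. Section 6 derives the bounds for huge action-spaces and for ESA, and Section 7 lists what remains open.

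## 2 Notation

Let $\mathbb B=\{0,1\}$. For $x\in\mathbb B^*$ and $b\in\mathbb B$, we write $|x|$ for the length of $x$ and $xb$ for the concatenation. The empty string is $\epsilon$. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $x\sqsubset y$ if it is a proper prefix.

Minima and inequalities of vectors are coordinatewise. The *mass* of a vector in $\mathbb R^{\mathcal O}$ is the sum of its entries. For $y=(y_0,y')\in\mathbb R\times\mathbb R^{\mathcal O}$ and $v\in\mathbb R^{\mathcal O}$, put
$$\langle y,v\rangle:=y_0+\sum_{o'}y'(o')v(o').$$
Throughout, $|\mathcal A|\ge2$ and $d:=\lceil\log_2|\mathcal A|\rceil$.

## 3 Problem Setup

### 3.1 Environments

An MDP has finite sets $\mathcal O$ and $\mathcal A$, transition probabilities $P(o'|oa)$, mean rewards $R(o,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. The *effect* of action $a$ at observation $o$ is
$$z_{oa}:=\big(R(o,a),\ \gamma P(\cdot|oa)\big).$$
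The Bellman backup of $v$ at $o$ is thus $\max_a\langle z_{oa},v\rangle$.

The *action rank* is the largest dimension, over $o$, of the affine hull of $\{z_{oa}:a\in\mathcal A\}$. It is at most $k$ in a linear MDP with $k$ features [5]. It is also at most $k$ if every observation has at most $k$ possible successors.

### 3.2 Exact Reductions

Following [1], we call the layer between the binary agent and the environment a *mock*. Our mocks may depend on the model, randomize, contain cycles, and share states between observations.

**Definition 3.1 (Mock).** A mock consists of:

- a finite set $U$ of decision states and a discount factor $\lambda\in(0,1)$;
- an entry distribution $\iota_o$ on $U$ for each $o\in\mathcal O$;
- for each $u\in U$ and $b\in\mathbb B$, a real reward $\breve R(u,b)$ and a sub-probability distribution $\breve P(\cdot|ub)$ on $U\sqcup\mathcal O$.

Missing probability leads to an absorbing sink with zero reward. A *round* runs until it *exits* at some $o'\in\mathcal O$, and the next round starts at once from $\iota_{o'}$. This defines a two-action MDP. The *stretch* of the mock is the ratio of the two horizons,
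$$T:=\frac{1-\gamma}{1-\lambda}.$$

A policy $\pi$ started at $u$ has an *outcome* $y^\pi(u)\in\mathbb R\times\mathbb R^{\mathcal O}$. The first coordinate is the expected discounted reward of the round. Coordinate $o'$ is $\mathbb E[\lambda^L\mathbf 1\{\text{exit at }o'\}]$, where $L$ is the number of decisions in the round.

**Definition 3.2 (Exactness).** A mock is exact if, for all $o\in\mathcal O$ and $v\in\mathbb R^{\mathcal O}$,
$$\sum_u\iota_o(u)\max_\pi\langle y^\pi(u),v\rangle=\max_a\langle z_{oa},v\rangle. \tag{1}$$

An exact mock preserves optimal values, because the two sides of (1) have the same fixed point. Requiring (1) for every $v$ excludes the vacuous reduction that solves the MDP and keeps only an optimal action. Taking $v$ constant and large shows that $\lambda\ge\gamma$, so $T\ge1$.

The Markov scheme of [1, Theorem 4.2] is an exact mock once all its rewards are multiplied by the constant $\lambda^{1-d}$. It has $\lambda^d=\gamma$, and hence $\gamma d\le T\le d$.

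## 4 Early-Exit Processes and Values

The construction treats each observation separately. Fix $o$, and write $p_a:=P(\cdot|oa)$ and $R_a:=R(o,a)$. The *spread* of a nonempty set $J\subseteq\mathcal A$ is
$$\sigma(J):=1-\sum_{o'}\min_{a\in J}p_a(o').$$
This is the probability mass that remains undetermined when we only know that $a\in J$. For two actions it is their total variation distance.

A *code* $C$ maps $\mathcal A$ bijectively to the leaves of a binary tree in which every inner node has two children. We identify nodes with strings and put $\mathcal A(x):=\{a:x\sqsubseteq C(a)\}$.

**Definition 4.1 (Weights and cost).** Weights for $C$ are numbers $w(x)\ge\sigma(\mathcal A(x))$ that do not increase along branches. They must equal $1$ at the root, be positive at inner nodes, and vanish at leaves. Their cost is
$$\operatorname{cost}_\lambda(C,w):=\max_a\sum_{x\sqsubset C(a)}\lambda^{-|x|-1}w(x).$$

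**Theorem 4.2 (Early-exit sequentialization).** Let $\lambda\in(0,1)$. Suppose that every observation has a code and weights with
$$\gamma\operatorname{cost}_\lambda(C,w)\le\frac{1-\gamma}{1-\lambda}. \tag{2}$$
Then there is an exact mock with discount $\lambda$ whose decision states are the $|\mathcal O|(|\mathcal A|-1)$ inner nodes of the codes. It has two further properties.

1. Every stationary policy $\breve\Pi$ of the mock has, at the root for $o$, the value $V^\Pi(o)$ of the policy
$$\Pi(a|o):=\prod_{xb\sqsubseteq C(a)}\breve\Pi(b|o,x).$$
2. If each $w(x)$ also bounds the range of $R_a$ over $\mathcal A(x)$, all rewards of the mock lie in $[0,1/\gamma]$.

*Proof.* We first choose vectors $\mu_x\le\min_{a\in\mathcal A(x)}p_a$ of mass $1-w(x)$ that increase along branches. Put $\mu_\epsilon:=0$. Given $\mu_x$, take $\mu_{xb}$ on the segment from $\mu_x$ to $\min_{a\in\mathcal A(xb)}p_a$. The required mass occurs on this segment because
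$$1-w(x)\le1-w(xb)\le1-\sigma(\mathcal A(xb)).$$
At a leaf, $\mu_{C(a)}=p_a$. For the rewards, put $r_\epsilon:=0$ and $r_x:=\min_{a\in\mathcal A(x)}R_a$ for $x\ne\epsilon$.

Next define
$$\rho(\epsilon):=1,\qquad\rho(xb):=\lambda\rho(x)-\gamma\big(w(x)-w(xb)\big).$$
Induction on $|x|$ gives
$$\lambda^{-|x|}\big(\rho(x)-\gamma w(x)\big)=1-\gamma-\gamma(1-\lambda)\sum_{x'\sqsubset x}\lambda^{-|x'|-1}w(x').$$
The right side is nonnegative by (2). Hence $\rho(x)\ge\gamma w(x)$, and $\rho$ is positive at inner nodes.

The round for $o$ starts at the root. Decision $b$ at inner node $x$ has
$$\breve R=\frac{r_{xb}-r_x}{\rho(x)},\qquad
\Pr[\text{exit at }o']=\frac{\gamma\big(\mu_{xb}(o')-\mu_x(o')\big)}{\lambda\rho(x)},\qquad
\Pr[\text{move to }xb]=\frac{\rho(xb)}{\lambda\rho(x)}.$$
A move to a leaf means a move to the sink. These probabilities are nonnegative, and they sum to one by the definition of $\rho$.

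An agent that spells $C(a)$ reaches $x\sqsubset C(a)$ with probability $\lambda^{-|x|}\rho(x)$. Its outcome therefore telescopes:
$$\sum_{xb\sqsubseteq C(a)}\big(r_{xb}-r_x,\ \gamma(\mu_{xb}-\mu_x)\big)=(R_a,\gamma p_a)=z_{oa}.$$
Within a round, every policy is a mixture of such agents. This proves (1).

The outcome of $\breve\Pi$ is $\sum_a\Pi(a|o)z_{oa}$. Its values at the roots thus satisfy the Bellman equation of $\Pi$, which proves property 1. Property 2 follows from $0\le r_{xb}-r_x\le w(x)\le\rho(x)/\gamma$. ∎

The cost is small when the spread decays geometrically, however deep the tree is.

**Lemma 4.3 (Halving codes).** Let $h\ge0$ and $\ell\ge1$ be integers. Suppose that every observation has a code in which, for $|x|\ge h$, both the spread and the reward range of $\mathcal A(x)$ are at most $2^{-\lfloor(|x|-h)/\ell\rfloor}$. Then Theorem 4.2 gives an exact mock with stretch $h+2\ell$ and rewards in $[0,1/\gamma]$.

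*Proof.* Let $N:=h+\ell G$, where $\Pr[G=i]=2^{-i}$ for $i\ge1$. Give each inner node the weight $w(x):=\Pr[N>|x|]$. Choose $\lambda$ so that $1-\lambda=(1-\gamma)/(h+2\ell)$. By Bernoulli's inequality,
$$\lambda^h(2\lambda^\ell-1)\ge\big(1-h(1-\lambda)\big)\big(1-2\ell(1-\lambda)\big)\ge\gamma.$$
In particular $\lambda^{-\ell}<2$, so the following geometric series converges:
$$(1-\lambda)\operatorname{cost}_\lambda(C,w)\le\mathbb E[\lambda^{-N}]-1=\frac1{\lambda^h(2\lambda^\ell-1)}-1\le\frac{1-\gamma}\gamma.$$
This is (2). ∎

## 5 Optimality of Early Exit

General mocks can be much stronger than codes. Let $\mathcal A=\mathbb B^q$, let rewards be zero, and let action $a$ produce the observation $(j,a_j)$ for a uniformly random $j$. A mock can draw $j$ first and ask only for $a_j$, which gives stretch $1$. We now identify a condition that rules out all such shortcuts.

**Definition 5.1 (Neighborly).** A set $I\subseteq\mathcal O\times\mathcal A$ is neighborly if, for all $i,j\in I$, possibly equal, there is a vector $v_{ij}$ with
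$$\operatorname*{argmax}_{l\in I}\,\langle z_l,v_{ij}\rangle=\{i,j\}.$$
An MDP is neighborly if $\{o\}\times\mathcal A$ is neighborly for every $o$.

For example, an MDP is neighborly if the vectors $P(\cdot|oa)$, $a\in\mathcal A$, are linearly independent for every $o$.

Fix an exact mock and a neighborly set $I=\mathcal O'\times\mathcal A$. For each $i=(o,a)\in I$, choose a deterministic stationary policy $\pi_i$ that maximizes $\langle y^\pi(u),v_{ii}\rangle$ at every $u$. Write $y_i:=y^{\pi_i}$. Let $I_u$ be the set of those $i=(o,a)\in I$ for which $\pi_i$, started from $\iota_o$, visits $u$ during the round with positive probability.

**Lemma 5.2 (Rigidity).** There are numbers $\alpha_u\ge0$ with
$$y_j(u)-y_i(u)=\alpha_u(z_j-z_i)\qquad\text{for all }i,j\in I_u. \tag{3}$$
Moreover:

1. For $i=(o,a)\in I$, we have $\sum_u\iota_o(u)y_i(u)=z_i$ and $\sum_u\iota_o(u)\alpha_u=1$.
2. If $\alpha_u>0$, all members of $I_u$ have the same observation.
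3. If two members of $I_u$ take decision $b$ at $u$, then $\alpha_u=\lambda\sum_{u'\in U}\breve P(u'|ub)\alpha_{u'}$.

*Proof.* Let $y$ be the outcome of any policy started from $\iota_o$. By (1),
$$\langle y,v\rangle\le\max_a\langle z_{oa},v\rangle\qquad\text{for all }v.$$
If equality holds at some $v$, then $y$ is a convex combination of the effects that are maximal at $v$. Indeed, its transition part is a subgradient of the right side, and hence a convex combination of their transition parts. The equality then fixes its reward coordinate. Taking $v=v_{ii}$ gives the first identity of item 1.

Let $i\ne j$ lie in $I_u$, and put $\Delta:=y_j(u)-y_i(u)$. Follow $\pi_i$ from its entry distribution and switch to $\pi_j$ at the first visit to $u$. The outcome is $z_i+\theta\Delta$ for some $\theta>0$. Exchanging the roles of $i$ and $j$ gives an outcome $z_j-\theta'\Delta$ with $\theta'>0$.

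Both $z_i$ and $z_j$ are maximal at $v_{ij}$, so $\langle\Delta,v_{ij}\rangle=0$. By the first paragraph, $z_i+\theta\Delta$ lies on the segment $[z_i,z_j]$. It equals $z_i$ if $i$ and $j$ have different observations. Hence $\Delta=\alpha_{ij}(z_j-z_i)$ with $\alpha_{ij}\ge0$, and $\alpha_{ij}=0$ for different observations.

For distinct $i,j,l\in I_u$ we have
$$\alpha_{ij}(z_j-z_i)+\alpha_{jl}(z_l-z_j)=\alpha_{il}(z_l-z_i).$$
The three effects are distinct vertices of a polytope, so they are not collinear. The three coefficients are therefore equal. Let $\alpha_u$ be the common value, and put $\alpha_u:=0$ if $|I_u|\le1$. This proves (3) and item 2.

Subtracting the first identity of item 1 for two actions at $o$ gives the second. Finally, if $\pi_i(u)=\pi_j(u)=b$, then
$$y_j(u)-y_i(u)=\lambda\sum_{u'}\breve P(u'|ub)\big(y_j(u')-y_i(u')\big).$$
Every successor $u'$ has $i,j\in I_{u'}$, so item 3 follows from (3). ∎

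The *natural weights* of a code are $w(\epsilon)=1$ and $w(x)=\sigma(\mathcal A(x))$ for $x\neq\epsilon$. In a neighborly MDP the transition vectors at each observation are distinct, so these weights satisfy Definition 4.1.

**Theorem 5.3 (Early exit is optimal).** A neighborly MDP has an exact mock with discount $\lambda$ if and only if every observation has a code whose natural weights satisfy (2).

*Proof.* Sufficiency is Theorem 4.2. For necessity, fix $o$ and apply Lemma 5.2 to $I=\{o\}\times\mathcal A$, which we identify with $\mathcal A$.

Put $\Phi(J):=0$ for singletons $J$. For $|J|\ge2$, define
$$\Psi(J):=\min_{J=J_0\sqcup J_1}\max_b\Phi(J_b),\qquad\Phi(J):=\frac{\sigma(J)+\Psi(J)}\lambda,$$
where both parts are nonempty. Unrolling the recursion shows that the least cost of a code with natural weights is $(1+\Psi(\mathcal A))/\lambda$. We must therefore prove
$$\lambda T\ge\gamma+\gamma\Psi(\mathcal A). \tag{4}$$

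Consider a state $u$ with $I_u\neq\emptyset$. Let $e_u$ be the mass of the transition part of $y_a(u)$ for $a\in I_u$. By (3), it does not depend on $a$. Put $\tau_u:=(1-e_u)/(1-\lambda)$. Since $e_u\le\lambda$, we have $\tau_u\ge1$.

We need two inequalities. Let $a,a'\in J\subseteq I_u$. The transition part of $y_{a'}(u)$ is nonnegative, so (3) gives
$$y_a(u)(o')\ge\gamma\alpha_u\big(p_a(o')-p_{a'}(o')\big).$$
Maximizing over $a'\in J$ and summing over $o'$ yields
$$e_u\ge\gamma\alpha_u\sigma(J). \tag{5}$$
Next, suppose that a member of $I_u$ takes decision $b$ at $u$. The probability of an immediate exit is at most $1-\sum_{u'}\breve P(u'|ub)$. Hence $e_u\le\lambda\big(1-\sum_{u'}\breve P(u'|ub)(1-e_{u'})\big)$, which rearranges to
$$\lambda\tau_u\ge e_u+\lambda\sum_{u'}\breve P(u'|ub)\tau_{u'}. \tag{6}$$

We claim that, whenever $J\subseteq I_u$ and $|J|\ge2$,
$$\lambda\tau_u\ge e_u+\gamma\alpha_u\Psi(J). \tag{7}$$
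By (5), the claim for $J$ and $u$ implies
$$\tau_u\ge\gamma\alpha_u\Phi(J), \tag{8}$$
and (8) is trivial for singletons. We prove (7) by induction on $|J|$. If $\alpha_u=0$, it follows from (6). Assume from now on that $\alpha_u>0$.

Suppose first that $u$ *splits* $J$, meaning that both sets $J_b:=\{a\in J:\pi_a(u)=b\}$ are nonempty. Choose $b$ with $\Phi(J_b)\ge\Psi(J)$. Then
$$\lambda\tau_u\overset{(a)}\ge e_u+\gamma\Phi(J_b)\,\lambda\sum_{u'}\breve P(u'|ub)\alpha_{u'}\overset{(b)}=e_u+\gamma\alpha_u\Phi(J_b).$$
Step $(a)$ uses (6), and (8) for the smaller set $J_b$. Step $(b)$ is Lemma 5.2(3) if $|J_b|\ge2$, and is trivial otherwise because $\Phi(J_b)=0$. So (7) and (8) hold at splitting states.

For the other states, let
$$\kappa:=\min\{\tau_u/(\gamma\alpha_u):J\subseteq I_u,\ \alpha_u>0\}>0.$$
If $u$ does not split $J$, every successor $u'$ under the common decision has $J\subseteq I_{u'}$. Then (6) and Lemma 5.2(3) give
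$$\lambda\tau_u\ge e_u+\gamma\alpha_u\kappa. \tag{9}$$
Such a state has $\tau_u/(\gamma\alpha_u)\ge\kappa/\lambda>\kappa$. The minimum is therefore attained at a splitting state, and (8) gives $\kappa\ge\Phi(J)\ge\Psi(J)$. Now (9) implies (7), which completes the induction.

Average (7) for $J=\mathcal A$ over $u\sim\iota_o$. By Lemma 5.2(1), the averages of $\alpha_u$, $e_u$ and $\tau_u$ are $1$, $\gamma$ and $T$. This proves (4). ∎

**Corollary 5.4 (Disjoint supports).** If the distributions $P(\cdot|oa)$ have pairwise disjoint supports at every $o$, then every exact mock has $\lambda^d\ge\gamma$.

*Proof.* The MDP is neighborly, and all inner nodes have natural weight $1$. Some leaf has depth at least $d$, so the cost is at least $(\lambda^{-d}-1)/(1-\lambda)$. Substitute this into (2). ∎

The discount factor of [1] is thus the best possible in the worst case, including the rounding in $d$. In particular, a scheme that ignores the model and only forwards decoded actions cannot improve on it.

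The rigidity lemma also settles the number of states.

**Theorem 5.5 (No state can be saved).** For all $|\mathcal O|\ge4$ and $|\mathcal A|\ge2$, there is an MDP of action rank at most $4$ whose exact mocks all have $|U|\ge|\mathcal O|(|\mathcal A|-1)$, whatever their discount factor.

*Proof.* Assign distinct numbers $t_i\in[0,1]$ to the pairs $i\in I:=\mathcal O\times\mathcal A$. Pair $i$ has reward $1-t_i^4$. Its next observation is distributed as $\mathrm{Binomial}(3,t_i)$ on four fixed observations. Then $\langle z_l,v\rangle=-t_l^4+g(t_l)$, and a suitable $v$ makes $g$ any polynomial of degree at most three. We can therefore arrange
$$\langle z_l,v\rangle=-(t_l-t_i)^2(t_l-t_j)^2,$$
so $I$ is neighborly.

Apply Lemma 5.2 and form a graph on $I$ as follows. For each $u$ with $\alpha_u>0$ at which members of $I_u$ take both decisions, add one edge between two members that disagree. There are at most $|U|$ edges. By Lemma 5.2(2), each lies within a set $\{o\}\times\mathcal A$. It suffices to show that each of these sets is connected.

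Suppose that $\{o\}\times\mathcal A$ is not. Color it with two colors, both used, so that no edge joins different colors. Call $u$ *mixed* if $I_u$ contains both colors. The entry states of $o$ are mixed, and one of them has $\alpha_u>0$. Choose a mixed $u$ with $\alpha_u$ maximal. By Lemma 5.2(2), all members of $I_u$ are colored.

Two differently colored members of $I_u$ take the same decision $b$. Otherwise the two decisions would separate the two colors, and the edge added for $u$ would join different colors. All successors of $u$ in $U$ under $b$ are therefore mixed. Lemma 5.2(3) now gives $\alpha_u\le\lambda\alpha_u$, a contradiction. ∎

## 6 Huge Action Spaces and Extreme State Aggregation

### 6.1 Low Action Rank

We need a standard covering bound (see [13, 14]), and include its short proof.

**Lemma 6.1 (Covering).** A compact convex set $K$ of dimension $k\geq1$ can be covered by at most $10^k$ translates of $K/2$.

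*Proof.* Work in $\mathbb R^k$. The function $y\mapsto\operatorname{vol}(K\cap(y-K))$ has integral $\operatorname{vol}(K)^2$ and vanishes outside $2K$. Hence $K$ contains a translate of a convex set $S=-S$ with $\operatorname{vol}(S)\ge2^{-k}\operatorname{vol}(K)$.

Take a maximal family of disjoint sets $t_i+S/4$ with $t_i\in K$. They lie in a translate of $\frac54K$, so comparing volumes shows that there are at most $10^k$ of them. By maximality, the sets $t_i+S/2$ cover $K$. Each of these lies in a translate of $K/2$. ∎

Fix $|\mathcal A|$ and $\gamma$. Let $T^*(k)$ be the supremum, over MDPs of action rank at most $k$, of the infimal stretch of an exact mock.

**Theorem 6.2 (Optimal horizon factor).** For all $k\ge1$,
$$\frac{\gamma}{108}\min\{k,d\}\le T^*(k)\le\min\{8k,d\}.$$
Stretch $8k$ is attained with $|\mathcal O|(|\mathcal A|-1)$ decision states and rewards in $[0,1/\gamma]$. If $k\ge36d$, then also
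$$T^*(k)\ge\gamma\big(1-3\sqrt{d/k}\big)\,d.$$

*Proof.* **Upper bound.** The bound $d$ is due to [1]. For the bound $8k$, fix $o$ and let $K$ be the convex hull of its effects.

Suppose that the effects of $J$ lie in a translate of $cK$. Then the reward range of $J$ is at most $c$. Also, $p_a=t+cq_a$ for $a\in J$, where $t$ is a fixed vector and each $q_a$ is a probability vector. Thus $\min_{a\in J}p_a\ge t$, and $t$ has mass $1-c$. It follows that $\sigma(J)\le c$.

Apply Lemma 6.1 repeatedly, assigning each action to one covering set at every stage. Since $10^k\le2^{4k}$, the $j$-th block of $4k$ bits can name a translate of $2^{-j}K$ that contains the action's effect. After finitely many blocks, actions that share all their bits have equal effects. Distinguish them by arbitrary further bits.

Finally, delete the bits at nodes with only one child. This moves nodes toward the root without changing their action sets. The resulting code satisfies Lemma 4.3 with $h=0$ and $\ell=4k$.

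**Lower bound.** We use a superimposed code in the manner of [15]. Let $D\ge1$ be an integer and $0<\eta\le1/2$. Put $q:=\lceil D/\eta\rceil$, $s:=\lceil2e/\eta\rceil$ and $t:=\lceil\eta q\rceil$. Then $qs\le9D/\eta^2$.

A uniformly random word in $\{1,\dots,s\}^q$ agrees with a given word in at least $\eta q$ places with probability at most
$$\binom qt s^{-t}\le\Big(\frac{eq}{ts}\Big)^t\le2^{-D}.$$
Greedy selection therefore gives $2^D$ words, any two of which agree in fewer than $\eta q$ places.

Let $\mathcal O=\{1,\dots,q\}\times\{1,\dots,s\}$, and use more than $2^{D-1}$ of these words as actions. At every observation, action $a$ has reward zero and produces $(j,a_j)$ for a uniformly random $j$. The action rank is less than $qs$.

Let $v$ be the indicator of the union of the supports of $p_a$ and $p_{a'}$. It has expectation $1$ under these actions, and less than $2\eta\le1$ under any other. So the MDP is neighborly. Every set of at least two actions has spread above $1-\eta$, and every code has a leaf of depth at least $D$. By Theorem 5.3, every exact mock has
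$$T\ge\gamma(1-\eta)D.$$

If $k\ge36d$, take $D=d$ and $\eta=3\sqrt{d/k}$. If $108\le k<36d$, take $D=\lfloor k/36\rfloor\ge k/48$ and $\eta=1/2$. In that case, duplicate actions until there are $|\mathcal A|$ of them, which does not affect (1). If $k<108$, the first inequality of the theorem follows from $T\ge1$. ∎

For $\gamma\ge1/2$, a worst-case stretch of $o(\log|\mathcal A|)$ is therefore possible exactly when $k=o(\log|\mathcal A|)$.

### 6.2 Discretized Continuous Actions

Let $\delta=2^{-m}$ with $m\ge1$, and let $\mathcal A=\{0,\delta,\dots,1-\delta\}^n$. The scheme of [1] has stretch about $nm$. Whether the dependence on the precision can be removed depends on the kind of continuity assumed. No bound on the rank is needed here.

**Theorem 6.3 (Lipschitz actions).** Let $c\ge0$ be an integer.

1. Suppose that adjacent grid points have rewards within $2^c\delta$, and transitions within $2^c\delta$ in total variation. Then stretch $(n-1)m+c+2$ is attainable.
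2. Some MDP satisfying this hypothesis with $c=0$ requires stretch at least $\gamma(n-1)m$.
3. Suppose that rewards are $2^c$-Lipschitz in $\|\cdot\|_\infty$. Suppose also that $|P(o'|oa)-P(o'|oa')|\le g_o(o')\|a-a'\|_\infty$, where each $g_o$ has mass at most $2^c$. Then stretch $n(c+2)$ is attainable at every precision.

*Proof.* For item 1, number the actions along a Hamiltonian path of the grid and write the numbers in binary. For consecutive actions $a_1,\dots,a_M$,
$$p_{a_1}-\min_jp_{a_j}\le\sum_{j<M}(p_{a_j}-p_{a_{j+1}})_+.$$
Their spread is thus at most $M2^c\delta$, and so is their reward range. A node at depth $i$ has $M=2^{nm-i}$. Apply Lemma 4.3 with $h=(n-1)m+c$ and $\ell=1$.

For item 2, let $\mathcal O=\mathbb B^{\mathcal A}$ and let rewards be zero. Under action $a$, coordinate $a$ of the next observation is $1$. Every other coordinate is independently $1$ with probability $1-\delta$. Up to a common positive factor on $\mathcal O$, these distributions are the coordinate functions. They are therefore linearly independent, and the MDP is neighborly. Moreover,
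$$\sigma(J)=1-(1-\delta)^{|J|-1}.$$
In particular, any two actions are at total variation distance $\delta$.

In any code, follow the child with more actions. For $0\le j\le(n-1)m$, the node at depth $(n-1)m-j$ has at least $2^j/\delta\ge2$ actions. Its spread is at least $1-\exp(1/2-2^j)$. Since $\sum_{j\ge0}\exp(1/2-2^j)<1$, the cost is at least $(n-1)m$. Apply Theorem 5.3.

For item 3, interleave the binary digits of the $n$ coordinates. The actions of a node at depth $i$ lie in a cube of side $2^{-\lfloor i/n\rfloor}$. Their spread and reward range are thus at most $2^{c-\lfloor i/n\rfloor}$. Apply Lemma 4.3 with $h=nc$ and $\ell=n$. ∎

### 6.3 Extreme State Aggregation

ESA maps histories to finitely many abstract states. The agent plans in a *surrogate MDP*, which averages the environment over the histories in each state with arbitrary weights [3]. We quote the two-action case of the bound in [2].

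**Theorem 6.4 (Majeed and Hutter [2, Theorem 10]).** Consider a two-action environment with rewards in $[0,1]$ and discount $\lambda$, and let $0<\eta\le1$. There is an abstraction with at most $16/(\eta(1-\lambda)^2)$ states such that every optimal policy of every surrogate MDP is $\eta/(1-\lambda)$-optimal in the environment. The abstraction depends on a history only through its optimal action-values.

**Corollary 6.5 (ESA independent of the number of actions).** Let $0<\varepsilon\le1/(1-\gamma)$. Every MDP of action rank at most $k$ has an exact mock with an abstraction of size
$$|\mathcal S|\le\frac{16\,(8k)^3}{\gamma\,\varepsilon\,(1-\gamma)^3}$$
such that every optimal policy of every surrogate MDP induces an $\varepsilon$-optimal policy of the original MDP.

*Proof.* Take the mock of stretch $8k$ from Theorem 6.2 and multiply its rewards by $\gamma$. Apply Theorem 6.4 with $\eta=\gamma\varepsilon(1-\lambda)$. The mock is an MDP, so the abstraction depends only on its current state. The resulting policies are therefore stationary, and they are $\varepsilon$-optimal for the unscaled rewards. Theorem 4.2(1) transfers them to the original MDP with the same values. ∎

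The same argument applies with either upper bound of Theorem 6.3 in place of $8k$.

## 7 Conclusion & Outlook

Without structural assumptions, the sequentialization of [1] is exactly optimal in both its discount factor and its number of states. Low action rank separates the two costs. The horizon factor falls to $\Theta(\min\{k,\log|\mathcal A|\})$, while all $|\mathcal A|-1$ states per observation can remain necessary. Early exit requires the transition model, and Corollary 5.4 shows that some use of the model is unavoidable.

Our lower bounds concern reductions that reproduce each Bellman backup exactly. They do not cover approximate reductions, or reductions that match values only after many steps. It would be interesting to know whether the factor $k$ can be amortized over a long horizon. Another open problem is a formula for the optimal discount factor of a non-neighborly MDP, where the example at the start of Section 5 shows that randomizing the question put to the agent gives further savings.
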